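# Synapse efficiency of optimally pruned networks diverges for arbitrary storable patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mimura, Kimoto and Okada found that the synapse efficiency of an associative memory pruned to a connecting rate $c$ grows like $|\log c|$ when the patterns are random. We prove that the divergence needs no randomness if the surviving weights may be chosen anew. Let $c$ be small and let the number of neurons be $N\ge c^{-2}$. Take any set of at most $cN|\log c|/[C(\log|\log c|)^4]$ binary patterns that some fully connected network stores, where $C$ is an absolute constant. Then a network with connecting rate at most $c$ stores them as exact fixed points, without hidden neurons or self-connections. This is optimal up to a factor of order $(\log|\log c|)^4$. If almost all neurons must keep a fixed small stability $\kappa$, the worst-case efficiency instead saturates at $\kappa^{-2}$, up to logarithmic factors. These are existence results, and we give no learning algorithm.

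## I. Introduction

This paper asks whether the benefit of synaptic pruning after over-growth depends on what is being memorized. We work with an auto-associative memory of binary neurons.

Over-growth and pruning are observed in cortical areas that process very different signals [1,2]. For this reason Mimura et al. [1] looked for an explanation that does not rely on the properties of any one area. Such an explanation should not rely on the statistics of the memories either.

Sompolinsky analyzed diluted and nonlinear Hebbian synapses [3]. Chechik et al. showed the advantage of deleting the weakest synapses [4]. Mimura et al. made this advantage quantitative by a signal-to-noise analysis. For unbiased patterns, their synapse efficiency tends to $2/\pi$ under random deletion and behaves as $(4/\pi)|\log c|$ when weak synapses are deleted [1]. Bouten et al. [5] and Xu et al. [6] studied optimally chosen connections by the replica method. Knoblauch et al. obtained a diverging capacity per synapse for sparse patterns [7]. All these works assume random patterns. In Ref. [1] the logarithm comes from the Gaussian tail of the Hebbian weights, and for other patterns that tail can be absent.

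For arbitrary patterns, linear algebra shows that $p$ synapses per neuron suffice for $p$ storable patterns. This is efficiency one, and we know of no earlier bound that diverges as the loading rate decreases. Volume arguments, such as that of Nelson et al. for linear sketches [8], save a factor of order $\log(N/p)/\log p$, which is no gain when $p$ is proportional to $N$. Approximate Carathéodory bounds [9] also need order $p$ terms in general. A logarithmic saving is possible when auxiliary units or a dictionary can be designed freely [10,11], and worst-case memorization has been studied for networks with hidden layers [12]. In an associative memory, however, the patterns prescribe the activity of every neuron.

We show that the efficiency nevertheless diverges. First we prove a geometric statement: among sufficiently many vectors in $\mathbb R^p$, one is a combination of far fewer than $p$ of the others, up to a small remainder. The number of vectors required is only a large constant times $p$. From this we deduce that, for $\sqrt N\le p\le N/C$, every storable set of $p$ patterns can be stored with efficiency at least $L/[C(\log L)^4]$, where $L=\log(N/p)$. For random patterns no network exceeds order $L$. The worst-case efficiency is therefore $|\log c|^{1-o(1)}$.

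We also consider a second criterion, in which almost all neurons must keep a prescribed stability $\kappa$. Under it the worst-case efficiency is bounded, and at small loading rates we determine it up to a factor of order $|\log\kappa|^3$.

## II. Model

We consider $N$ neurons with the synchronous dynamics
$$x_i(t+1)=\operatorname{sgn}\Big(\sum_{j\ne i}J_{ij}x_j(t)\Big).\tag{1}$$
The weights are real, $J_{ii}=0$, and symmetry is not assumed unless stated.

The patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ are arbitrary, and $\alpha=p/N$ is the loading rate. We call
$$v_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$$
the *profile* of neuron $i$. Its local fields are $h_i^\mu=\sum_jJ_{ij}\xi_j^\mu$.

A network *stores* the patterns if $\xi_i^\mu h_i^\mu>0$ for all $i$ and $\mu$. Every pattern is then an exact fixed point of Eq. (1). The patterns are *storable* if some network stores them. The stability [13] of neuron $i$ is
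$$\kappa_i=\min_\mu\ \xi_i^\mu h_i^\mu\Big/\Big(\sum_jJ_{ij}^2\Big)^{1/2}.$$

Let $K_i$ be the number of nonzero weights into neuron $i$. As in Ref. [1], the connecting rate and the synapse efficiency are
$$c=\frac1{N^2}\sum_iK_i,\qquad S_{\rm eff}=\frac\alpha c.\tag{2}$$
We write $L=\log(N/p)$, so that $|\log c|=L+\log S_{\rm eff}$.

Logarithms are natural. We use $|\cdot|$ for the Euclidean norm and $\|w\|_0$ for the number of nonzero entries of $w$. The letter $C$ denotes absolute constants, which may change between occurrences, and $\beta_0$ is a sufficiently large absolute constant.

### A. Deletion by magnitude and deletion with relearning

The systematic deletion of Refs. [1,4] removes a synapse when the Hebbian weight $T_{ij}=v_i\cdot v_j/\sqrt p$ is below a threshold in absolute value. The following patterns show why this is not enough in general.

If $p$ is a power of 4, then $\mathbb R^p$ has $p/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm p^{-1/2}$ [14]. Take one of them as the standard basis. The others, multiplied by $\sqrt p$, consist of sign vectors. Use $M$ of these bases as profiles, where $2\le M\le p/2$ and $N=Mp$. We call the result the *Kerdock patterns*. They satisfy
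$$\sum_jv_jv_j^{\mathsf T}=NI,\qquad T_{ij}\in\{0,\pm1\}\quad(i\ne j).\tag{3}$$
These patterns are mutually orthogonal, and the Hebb rule stores them, because $\sum_{j\ne i}(v_i\cdot v_j)v_j=(N-p)v_i$. Yet a threshold on $|T_{ij}|$ deletes either all of the nonzero synapses or none.

We therefore allow both the surviving synapses and their weights to be chosen after the patterns are known. Over-growth enters through the fact that every pair of neurons is a candidate.

## III. Results

We first state the geometric result and then apply it to the network. Its proof is in Appendices A–C.

### A. Sparse representation of one vector by the others

**Proposition 1.** *Let $\beta\ge\beta_0$, $p\ge e^\beta$ and $n\ge\beta^{7\beta}p$. For any $v_1,\dots,v_n\in\mathbb R^p$ there are an index $i$ and vectors $w,r\in\mathbb R^n$ such that $w_i=0$,*
$$v_i=\sum_j(w_j+r_j)v_j,\tag{4}$$
*and*
$$\|w\|_0\le\frac{Cp(\log\beta)^3}{\beta},\qquad |w|^2\le\frac{C\beta}{\log\beta},\qquad \|r\|_1\le\frac{\sqrt p}{\beta},\qquad |r|\le\frac1\beta.\tag{5}$$

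Least squares gives Eq. (4) with $w=0$ and $\|r\|_1\le\sqrt p$ for some $i$. Rounding such an $r$ costs order $p$ synapses. The smaller remainder in Eq. (5) is much cheaper, by the following lemma from Appendix D.

**Lemma 1.** *Let $\beta\ge\beta_0$, let $v_1,\dots,v_n\in[-1,1]^p$, and let $r$ satisfy the last two bounds in Eq. (5). There is a vector $w'$, supported inside the support of $r$, with*
$$\|w'\|_0\le\frac p\beta,\qquad |w'|\le1,\qquad \Big\|\sum_j(r_j-w'_j)v_j\Big\|_\infty\le C\sqrt{\frac{\log\beta}{\beta}}.$$

### B. Arbitrary patterns

**Proposition 2.** *Let $p\ge\sqrt N$, $\beta\ge\beta_0$ and $28\beta\log\beta\le L$. For any patterns there is a set $\mathcal C$ of at most $\alpha^{1/3}N$ neurons, called the core, with the following property. Every neuron $i\notin\mathcal C$ can be given connections from $\mathcal C$ alone such that*
$$K_i\le\frac{Cp(\log\beta)^3}{\beta},\qquad \max_\mu|h_i^\mu-\xi_i^\mu|\le\frac12,\qquad \kappa_i\ge\beta^{-1/2}.\tag{6}$$
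*If the patterns are storable, these connections extend to a network that stores them with $S_{\rm eff}\ge\beta/[C(\log\beta)^3]$.*

*Proof.* Say that a set of neurons *serves* a neuron $i$ outside it if Eq. (6) can be achieved with connections from that set. Put $n_0=\beta^{7\beta}p$. The hypotheses give $n_0\le\alpha^{3/4}N$ and $p\ge N/p\ge e^\beta$.

Any set of at least $n_0$ neurons has a member served by the rest. To see this, apply Proposition 1 to its profiles and set $r_i$ to zero, which changes each field by at most $1/\beta$. Then apply Lemma 1 and put $J_{ij}=w_j+w'_j$. For large $\beta$ the fields are within $1/2$ of $\xi_i^\mu$, and $\sum_jJ_{ij}^2\le\beta/4$. This gives Eq. (6).

It follows that, in any set $\mathcal T$, fewer than $n_0$ members $i$ fail to be served by $\mathcal T\setminus\{i\}$. Otherwise we could apply the preceding paragraph to those members.

We now use the standard leave-one-out sampling argument [15]. Choose a uniformly random set $\mathcal S$ of $m=\lceil\sqrt{n_0N}\,\rceil$ neurons and a uniformly random $i\notin\mathcal S$. Conditionally on $\mathcal S\cup\{i\}$, the index $i$ is uniform in that set. So $\mathcal S$ fails to serve $i$ with probability at most $n_0/(m+1)$. Hence some $\mathcal S$ fails to serve at most $\sqrt{n_0N}$ neurons. Let $\mathcal C$ consist of $\mathcal S$ and those neurons. Then
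$$|\mathcal C|\le3\sqrt{n_0N}\le3\alpha^{3/8}N\le\alpha^{1/3}N.$$

Finally, suppose that some network stores the patterns. The vector of local fields of a core neuron in that network lies in the span of the other profiles. It is therefore a combination of at most $p$ of them, and we use these weights. The core adds at most $\alpha^{1/3}p\le p/\beta$ to the average of $K_i$. ∎

**Theorem 1.** *If $\sqrt N\le p\le N/C$, every storable set of $p$ patterns is stored by a network with*
$$S_{\rm eff}\ge\frac{L}{C(\log L)^4}.\tag{7}$$
*Consequently, if $c\le1/C$ and $N\ge c^{-2}$, every storable set of at most*
$$\frac{cN|\log c|}{C(\log|\log c|)^4}$$
*patterns is stored by a network with connecting rate at most $c$.*

*Proof.* For Eq. (7), take $\beta=L/(28\log L)$ in Proposition 2.

Let $C_1$ be the constant in Eq. (7). Repeat patterns until their number is
$$p=\Big\lfloor\frac{cN|\log c|}{2C_1(\log|\log c|)^4}\Big\rfloor.$$
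For small $c$ we have $p\ge cN\ge\sqrt N$ and $L=(1+o(1))|\log c|$. Equation (7) then gives $\alpha/S_{\rm eff}\le c$. ∎

The constants do not depend on the firing rate or on any correlations. The theorem also holds if neurons may have thresholds, since core neurons keep their original fields and the other neurons need no threshold.

### C. Random patterns

A standard count shows that Eq. (7) is nearly the best possible.

**Proposition 3.** *Fix $\epsilon>0$, and let $L\to\infty$ with $p\ge\sqrt N$. With probability tending to one, independent unbiased patterns are storable, and every network that stores them has $S_{\rm eff}\le(1+\epsilon)L/\log2$.*

*Proof.* A random sign vector lies in a given proper subspace with probability at most $1/2$. Hence $N-1$ profiles span $\mathbb R^p$ except with probability exponentially small in $N$. With high probability, then, every profile is a combination of the others, and the patterns are storable.

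Let $K=\lfloor p\log2/((1+\epsilon)L)\rfloor$, and condition on all profiles except $v_i$. A given set of $K$ inputs produces at most $2\sum_{k<K}\binom{p-1}{k}\le2(ep/K)^K$ sign vectors [16]. There are at most $(eN/K)^K$ such sets. So at most
$$2\exp\{KL+2K\log(ep/K)\}=2^{(1+o(1))p/(1+\epsilon)}$$
of the $2^p$ equally likely values of $v_i$ allow $K_i\le K$. A union bound over the $N\le p^2$ neurons completes the proof. ∎

The same count shows that Theorem 1 has no analogue for a single perceptron with arbitrary inputs and outputs. If the inputs are copies of only $p$ profiles, a random output needs more than $p/20$ synapses with high probability, however many copies there are. Theorem 1 depends on the inputs and outputs being the same population.

Table I compares the results.

**TABLE I.** Synapse efficiency as $c\to0$. The first two rows require only a nonzero overlap with the pattern, and the others require exact fixed points.

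| Patterns | Type of deletion | Synapse efficiency |
|---|---|---|
| random, unbiased | random, Hebbian [1] | $2/\pi$ |
| random, unbiased | by magnitude, Hebbian [1] | $(4/\pi)\lvert\log c\rvert$ |
| random, unbiased | any (Proposition 3) | at most $(1+o(1))\lvert\log c\rvert/\log2$ |
| any storable set | linear algebra | at least $1$ |
| any storable set | optimal (Theorem 1) | at least $\lvert\log c\rvert/[C(\log\lvert\log c\rvert)^4]$ |

### D. Retrieval and symmetric connections

Almost all neurons read only the core. This lets the pruned network inherit the basins of attraction of a small dense subnetwork, and it lets us make the connections symmetric.

**Corollary 1.** *Let $\sqrt N\le p\le N/C$.*

*(a) Let $\mathcal A$ be a set of at most $\sqrt{Np/L}$ neurons whose profiles span all the profiles. Let $J^0$ be any network on $\mathcal A$ that stores the restricted patterns. Then a network satisfying Eq. (7) stores the full patterns, and in it $\mathcal A$ evolves by $J^0$ alone. If $\mathcal A$ reaches the restriction of $\xi^\mu$ at time $t$, the whole network is in state $\xi^\mu$ from time $t+2$ on.*

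*(b) If every profile is a linear combination of the other profiles, a symmetric network satisfying Eq. (7) stores the patterns.*

*Proof.* (a) Take the core $\mathcal C$ used for Theorem 1. Write each profile in $\mathcal C\setminus\mathcal A$ as a combination of at most $p$ profiles in $\mathcal A$, and call these connections $J^1$. Give the neurons outside $\mathcal A\cup\mathcal C$ their connections $J^2$ from Proposition 2. The network $J^0+J^1+J^2$ has the stated dynamics, and $J^0$ adds at most $Np/L$ synapses.

(b) Choose a basis among the profiles, and then a maximal independent set among those that remain. Let $\mathcal A$ be the union, so that $|\mathcal A|\le2p\le\sqrt{Np/L}$. Every profile in $\mathcal A$ is a combination of the others in $\mathcal A$. Hence the orthogonal projection $\Pi$ of $\mathbb R^{\mathcal A}$ onto the span of the restricted patterns has $\Pi_{ii}<1$ for all $i$.

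Removing the diagonal of $\Pi$, as in Ref. [17], gives a symmetric $J^0$ with fields $(1-\Pi_{ii})\xi_i^\mu$. For small $\eta>0$, the network
$$J^0+\eta\big(J^1+(J^1)^{\mathsf T}\big)+\eta^2\big(J^2+(J^2)^{\mathsf T}\big)$$
stores the patterns, because in each row the transposed terms are of higher order in $\eta$ than the original term. It has at most twice as many synapses as the network in (a). ∎

## IV. The synapse efficiency under a prescribed stability

In Sec. III the guaranteed stability decreased slowly with the connecting rate. We now fix it. For arbitrary patterns this requirement stops the divergence, and Proposition 2 nearly attains the limiting value.

**Theorem 2.** *(a) Let $p\ge\sqrt N$, $0<\kappa\le\beta_0^{-1/2}$ and $L\ge56\kappa^{-2}|\log\kappa|$. Every storable set of $p$ patterns is stored by a network in which all but $\alpha^{1/3}N$ neurons have $\kappa_i\ge\kappa$, and*
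$$S_{\rm eff}\ge\frac1{C\kappa^2|\log\kappa|^3}.$$

*(b) If a network stores the Kerdock patterns and at least half of its neurons have $\kappa_i\ge\kappa$, then $S_{\rm eff}\le2/\kappa^2$.*

*Proof.* Part (a) is Proposition 2 with $\beta=\kappa^{-2}$.

For (b), let $J_i$ be the $i$th row of $J$. Equation (3) gives
$$p\,\kappa_i|J_i|\le\sum_\mu\xi_i^\mu h_i^\mu=\sum_{j\ne i}J_{ij}\,v_i\cdot v_j\le\sqrt{pK_i}\,|J_i|.$$
Thus $K_i\ge\kappa_i^2p$ for every neuron. ∎

## V. Conclusion

The divergence of synapse efficiency found in Ref. [1] is not tied to random patterns. If the surviving weights can be chosen anew, it holds uniformly over all storable pattern sets with $p\ge\sqrt N$, and the worst-case rate is $|\log c|^{1-o(1)}$. In the worst case the price is a smaller stability, of order $S_{\rm eff}^{-1/2}$ up to logarithmic factors.

The results are asymptotic, and the constants are large. We have not constructed a learning rule, and we have obtained basins of attraction only in the inherited sense of Corollary 1(a). We also do not know whether any factor of $\log|\log c|$ is necessary in Theorem 1.

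## Appendix A: Choice of coordinates and of a subpopulation

Appendices A–C prove Proposition 1. We first find a weighted subpopulation in which the vectors are weakly correlated. We then show that, within it, adding Gaussian noise to a target vector, moving the noisy target to the origin, and removing the noise each cost few synapses.

The determinant maximization below is modeled on the normalizations of Barthe and Forster [18]. Appendix C is motivated by Zhai's comparison of one summand against a Gaussian background [19], and by the successive noise scales of sparse regression codes [20].

Put $\ell=\log\beta$ and $\delta=\beta^{-3}$. All estimates assume $\beta\ge\beta_0$. The proposition is trivial if all the vectors vanish, and it is invariant under invertible linear maps of their span. We may therefore assume that $v_j\in\mathbb R^{p'}$, where $1\le p'\le p$, and that $n^{-1}\sum_jv_jv_j^{\mathsf T}=I$.

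For positive definite $A$, define
$$Z(A)=\frac1n\sum_je^{-\beta v_j^{\mathsf T}Av_j/p},\qquad \Psi(A)=\frac\beta p\big(\log\det A-\delta^2\operatorname{tr}A\big)+\log Z(A).$$
Since $Z\le1$, the function $\Psi$ tends to $-\infty$ when an eigenvalue of $A$ tends to $0$ or $\infty$. Fix a maximizer $A$, and put
$$z_j=\frac{A^{1/2}v_j}{\sqrt p},\qquad \nu_j=\frac{e^{-\beta|z_j|^2}}{nZ(A)},\qquad \Gamma=\delta^2A.$$
Then $\nu$ is a probability distribution on the indices. It suffices to prove Proposition 1 for the $z_j$.

**Lemma 2.** *We have*
$$\max_j\nu_j\le e^{-\beta}/p,\tag{A1}$$
$$p\sum_j\nu_jz_jz_j^{\mathsf T}+\Gamma=I,\qquad \frac pn\sum_jz_jz_j^{\mathsf T}=\delta^{-2}\Gamma,\tag{A2}$$
*and, for every orthogonal projection $P$,*
$$\sum_j\nu_je^{\beta|Pz_j|^2/2}\le2^{\beta\operatorname{rank}(P)/p}.\tag{A3}$$

*Proof.* Jensen's inequality gives $\Psi(A)\ge\Psi(I)\ge-2\beta$. Also $\log x-\delta^2x\le6\ell-1$ for all $x>0$. Hence $\log Z(A)\ge-\beta-6\beta\ell$, and
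$$\nu_j\le\frac{e^\beta\beta^{6\beta}}n\le\frac{(e/\beta)^\beta}{p},$$
which implies Eq. (A1).

Stationarity of $\Psi$ gives $A^{-1}=\delta^2I+\sum_j\nu_jv_jv_j^{\mathsf T}$. This is the first identity in Eq. (A2). The second is the normalization of the $v_j$.

For Eq. (A3), compare $A$ with $A'=A^{1/2}(I-P/2)A^{1/2}$. The logarithm of the determinant decreases by $\operatorname{rank}(P)\log2$, the trace does not increase, and $Z(A')/Z(A)$ is the left side of Eq. (A3). The claim follows from $\Psi(A')\le\Psi(A)$. ∎

Let $\mathcal G=\{j:|z_j|^2\le2\}$. We write
$$\langle f\rangle=\sum_{j\in\mathcal G}\nu_jf(z_j),$$
and $\langle\!\langle\cdot\rangle\!\rangle$ for the corresponding double sum over pairs $(z,z')$.

Put $\Gamma'=p\sum_{j\notin\mathcal G}\nu_jz_jz_j^{\mathsf T}$. Equation (A3) with $P=I$ gives $\nu(\mathcal G)\ge1-(2/e)^\beta>1/2$. Since $xe^{-\beta x/2}\le2e^{-\beta}$ for $x\ge2$, it also gives $\operatorname{tr}\Gamma'\le2(2/e)^\beta p$. Therefore
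$$I=p\langle zz^{\mathsf T}\rangle+\Gamma+\Gamma',\qquad \operatorname{tr}(\Gamma'^2)\le\operatorname{tr}\Gamma'\le\delta^2p,\tag{A4}$$
where all three summands are positive semidefinite. In particular, Chebyshev's inequality gives
$$\nu\{z:|z\cdot z_0|\ge x\}\le\frac2{x^2p}\qquad\text{if }|z_0|^2\le2.\tag{A5}$$

## Appendix B: Correlations within the subpopulation

Write $\rho=z\cdot z'$. We need an exponential tail for $\rho$ that keeps the factor $1/p$ of Eq. (A5).

**Lemma 3.** *For $1/\beta\le\tau\le1$,*
$$\langle\!\langle\mathbf 1\{|\rho|\ge2\tau\}\rangle\!\rangle\le\frac{C\beta^6e^{-\beta\tau/8}}p.\tag{B1}$$
*For every integer $k\ge3$,*
$$\langle\!\langle|\rho|^k\rangle\!\rangle\le\frac{C\beta^6}p\,k!\Big(\frac{16}\beta\Big)^k.\tag{B2}$$

*Proof.* Put
$$d=\lceil e^{\beta\tau/4}\rceil,\qquad \epsilon=2e^{-\beta\tau/2},\qquad q=\lfloor p/(\beta d)\rfloor.$$
Because $p\ge e^\beta$, we have $q\ge p/(2\beta d)$ and $q\ge1$.

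*Removing clusters.* By Eq. (A3), every projection $P$ of rank at most $p/\beta$ satisfies $\nu\{|Pz|^2\ge\tau\}\le\epsilon$. Call $W\subset\mathcal G$ a *cluster* if $\nu(W)>\epsilon/q$ and some projection of rank at most $d$ has $|Pz|^2\ge\tau$ throughout $W$.

Any union of at most $q$ clusters has mass at most $\epsilon$, as we see by projecting onto the sum of their subspaces. A maximal disjoint family of clusters thus has fewer than $q$ members, and its union $U$ has mass at most $\epsilon$.

Let $\nu'$ be the restriction of $\nu$ to $\mathcal G\setminus U$, without renormalization. By maximality,
$$\nu'\{|Pz|^2\ge\tau\}\le\frac\epsilon q\le\frac{8\beta e^{-\beta\tau/4}}p\qquad\text{if }\operatorname{rank}(P)\le d.\tag{B3}$$

*Correlated pairs near one vector.* Write $z\sim z'$ if $|z\cdot z'|\ge2\tau$. For $|z_0|^2\le2$, let $B(z_0)=\{z:|z\cdot z_0|\ge\tau^2\}$. By Eq. (A5), its $\nu'$-mass $b$ is at most $2\beta^4/p$.

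The matrix $\int_{B(z_0)}zz^{\mathsf T}d\nu'$ has trace at most $2b$. Let $P$ project onto its top $\min(d,p')$ eigenvectors, and let $Q=I-P$. Each remaining eigenvalue is at most $2b/d$, so
$$\iint_{B(z_0)^2}(Qz\cdot Qz')^2\,d\nu'\,d\nu'\le\frac{4b^2}d.$$
If $z\sim z'$, then either $|Qz\cdot Qz'|\ge\tau$, or one of $|Pz|^2$ and $|Pz'|^2$ is at least $\tau$. With Eq. (B3), the $\nu'\otimes\nu'$-mass of pairs $z\sim z'$ in $B(z_0)^2$ is therefore at most
$$\frac{4b^2}{d\tau^2}+\frac{16b\beta e^{-\beta\tau/4}}p\le\frac{C\beta^{10}e^{-\beta\tau/4}}{p^2}.\tag{B4}$$

*All correlated pairs.* Let $\deg(z)=\nu'\{z':z'\sim z\}$. Fix $z$ in the support of $\nu'$ with $\deg(z)>0$. Draw $z'$ and $z_0$ independently from its neighbors, with probabilities proportional to $\nu'$.

The mean of $\operatorname{sgn}(z\cdot z')z'$ has inner product at least $2\tau$ with $z$, so its squared norm is at least $2\tau^2$. Hence $\mathbb E|z'\cdot z_0|\ge2\tau^2$. Since $|z'\cdot z_0|\le2$, the event $|z'\cdot z_0|\ge\tau^2$ has probability at least $\tau^2/2$. On this event both $z$ and $z'$ lie in $B(z_0)$.

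Integrating over $z$, and applying Eq. (B4) for each $z_0$, we obtain
$$\frac{\tau^2}2\int\deg(z)^2\,d\nu'\le\frac{C\beta^{10}e^{-\beta\tau/4}}{p^2}.$$
By the Cauchy–Schwarz inequality, $\int\deg(z)\,d\nu'\le C\beta^6e^{-\beta\tau/8}/p$. By Eq. (A5), correlated pairs with a member in $U$ have mass at most $\epsilon/(\tau^2p)$. This proves Eq. (B1).

For Eq. (B2), integrate the tail of $|\rho|$ against $kx^{k-1}dx$. Use Eq. (A5) for $x<2/\beta$ and Eq. (B1) for $2/\beta\le x\le2$. The two contributions are at most $6(2/\beta)^{k-2}/p$ and $C\beta^6k!(16/\beta)^k/p$. ∎

## Appendix C: The cost of adding and removing Gaussian noise

We use the parameters
$$\Lambda=\frac{\sqrt\beta}8,\quad D=\lceil10\ell\rceil,\quad \sigma_0=\frac1{\beta^2\sqrt p},\quad \sigma_1=\frac{\sqrt\beta}{\ell^2\sqrt p},\quad a=\Lambda\sigma_1,\quad \lambda=\frac1{\beta p}.$$

### 1. Choice of the target

Let $R(\rho)=\sum_{k>D}(\Lambda^2\rho)^k/k!$. Equation (B2) gives
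$$\langle\!\langle|R(\rho)|\rangle\!\rangle\le C\beta^64^{-D}/p\le\beta^{-7}/p.$$
For a function $b$ on $\mathcal G$, put
$$\mathcal R(b)=\langle\!\langle b(z)b(z')R(z\cdot z')\rangle\!\rangle.$$
Every kernel $(z\cdot z')^k$ is positive semidefinite, so $\mathcal R(b)\ge0$.

Applied to the linear function $b(z)=y\cdot z$, the functional $\mathcal R$ is a positive semidefinite quadratic form in $y$. Its trace is $\langle\!\langle\rho R(\rho)\rangle\!\rangle\le2\beta^{-7}/p$. With $b_i(z)=\sqrt p\,z_i\cdot z$, Eq. (A4) therefore gives
$$\sum_{i\in\mathcal G}\nu_i\mathcal R(b_i)\le\frac{2\beta^{-7}}p,\qquad \sum_{i\in\mathcal G}\nu_i|\Gamma'z_i|^2\le\delta^2.$$
Since $\nu(\mathcal G)>1/2$, Markov's inequality provides an index $i\in\mathcal G$ with $\mathcal R(b_i)\le8\beta^{-7}/p$ and $|\Gamma'z_i|\le2\delta$. We fix this index. Both $b=1$ and $b=b_i$ then satisfy
$$\langle b^2\rangle\le2,\qquad \mathcal R(b)\le8\beta^{-7}/p.\tag{C1}$$

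### 2. The cost function

Put $\omega_j=\nu_j+1/n$. Using Eq. (A2), define
$$H=p\sum_j\omega_jz_jz_j^{\mathsf T}=I-\Gamma+\delta^{-2}\Gamma,\qquad \|y\|_*=(y^{\mathsf T}H^{-1}y)^{1/2}.$$
The eigenvalues of $\Gamma$ lie in $[0,1]$, so
$$\|y\|_*\le|y|,\qquad \|\Gamma y\|_*\le\delta|y|.\tag{C2}$$

Every $y$ equals $\sum_jr_jz_j$ with $r_j=p\,\omega_j\,z_j\cdot H^{-1}y$, and $\sum_jr_j^2/\omega_j=p\|y\|_*^2$. We have $\sum_j\omega_j=2$, and $\max_j\omega_j\le1/p$ by Eq. (A1). Hence
$$\|r\|_1\le\sqrt{2p}\,\|y\|_*,\qquad |r|\le\|y\|_*.\tag{C3}$$

Define the cost of a target $y\in\mathbb R^{p'}$ by
$$F(y)=\min_{w:\,w_i=0}\Big\{\Big\|y-\sum_jw_jz_j\Big\|_*+\lambda\Big(\|w\|_0+\frac{|w|^2}{a^2}\Big)\Big\}.$$
This is a minimum over finitely many supports of strictly convex, coercive problems. We can therefore fix a measurable minimizer $w(y)$. The function $F$ is 1-Lipschitz for $\|\cdot\|_*$, and $0\le F(y)\le|y|$.

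We shall prove that
$$F(z_i)\le C\ell^3/\beta^2.\tag{C4}$$
This implies Proposition 1. Indeed, $w=w(z_i)$ then satisfies $\|w\|_0+|w|^2/a^2\le Cp\ell^3/\beta$. Since $a^2=\beta^2/(64\ell^4p)$, the first two bounds in Eq. (5) follow. The last two follow from Eq. (C3) applied to $y=z_i-\sum_jw_jz_j$.

### 3. The effect of one synapse

Let $g$ be a standard Gaussian vector in $\mathbb R^{p'}$, and put
$$u(y,\sigma)=\mathbb EF(y+\sigma g).$$
In this subsection and the next, $|y|\le\sqrt2$, $\sigma_0\le\sigma\le\sigma_1$ and $|s|\le\Lambda$.

Let $j\ne i$ and $|\eta|\le a$. Changing the $j$th entry of a minimizer by $\pm\eta$ shows that, for all $x$,
$$|F(x+\eta z_j)-F(x)|\le2\lambda\Big(1+\frac{|w_j(x)|+|w_j(x+\eta z_j)|}a\Big).\tag{C5}$$

Put $m_j=a^{-1}\big(\mathbb E\,w_j(y+\sigma g)^2\big)^{1/2}$. Then $\sum_jm_j^2\le u(y,\sigma)/\lambda\le\beta^2p$. By Eq. (A1),
$$\sum_j\nu_jm_j^2\le\beta^2e^{-\beta}.$$

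Shifting $g$ by $sz_j$ multiplies its density by $\exp(sz_j\cdot g-s^2|z_j|^2/2)$. For $j\in\mathcal G$, this factor has $L^2$ norm at most $e^{\Lambda^2}$. Equation (C5) and the Cauchy–Schwarz inequality give
$$|u(y+s\sigma z_j,\sigma)-u(y,\sigma)|\le2\lambda\big(1+2e^{\Lambda^2}m_j\big)\qquad(j\in\mathcal G,\ j\ne i).$$
For $j=i$ the left side is at most $\sqrt2\,a$, by the Lipschitz bound. Using Eq. (A1) again, we find
$$\big\langle|u(y+s\sigma z,\sigma)-u(y,\sigma)|^2\big\rangle^{1/2}\le2\lambda\big(1+2\beta e^{\beta/64-\beta/2}\big)+\frac{\sqrt2\,a\,e^{-\beta/2}}{\sqrt p}\le3\lambda,\tag{C6}$$
because $a/\sqrt p\le\beta^2\lambda$.

### 4. Approximation by a polynomial of low degree

For $b=1$ or $b=b_i$, define
$$f_b(s)=\big\langle b(z)\,[u(y+s\sigma z,\sigma)-u(y,\sigma)]\big\rangle.$$
Equations (C1) and (C6) give $|f_b(s)|\le5\lambda$.

We use the Hermite expansion
$$e^{sz\cdot g-s^2|z|^2/2}=\sum_{k\ge0}\frac{s^k}{k!}W_k(z),$$
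which converges in $L^2$. Terms of different degrees are orthogonal, $W_0=1$, and $\mathbb E\,W_k(z)W_k(z')=k!\,(z\cdot z')^k$. Thus
$$f_b(s)=\sum_{k\ge1}\frac{s^k}{k!}\,\mathbb E\big[F(y+\sigma g)\,\langle bW_k\rangle\big].$$

The Gaussian Poincaré inequality gives $\operatorname{Var}F(y+\sigma g)\le\sigma^2$. By the Cauchy–Schwarz inequality, the sum of the terms with $k>D$ has absolute value at most
$$\sigma\Big(\sum_{k>D}\frac{s^{2k}}{k!}\langle\!\langle b(z)b(z')\rho^k\rangle\!\rangle\Big)^{1/2}\le\sigma_1\sqrt{\mathcal R(b)}\le\lambda.$$

The Taylor polynomial of $f_b$ of degree $D$ is therefore bounded by $6\lambda$ on $[-\Lambda,\Lambda]$. Substituting $s=\Lambda\sin\theta$ turns it into a trigonometric polynomial of degree at most $D$. By Bernstein's inequality, each derivative in $\theta$ multiplies its supremum by at most $D$. At $\theta=0$ we obtain
$$|f_b'(0)|\le\frac{6\lambda D}\Lambda,\qquad |f_b''(0)|\le\frac{6\lambda D^2}{\Lambda^2}.\tag{C7}$$

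### 5. From the target to the origin

Gaussian integration by parts gives $\sigma\partial_\sigma u=\sigma^2\operatorname{tr}\nabla^2u$. It also gives $\sigma^2\operatorname{tr}(B\nabla^2u)=\sigma\,\mathbb E[\nabla F(y+\sigma g)\cdot Bg]$ for symmetric $B$. Inserting the decomposition (A4) of the identity, we get
$$\sigma\partial_\sigma u=pf_1''(0)+\sigma\,\mathbb E\big[\nabla F(y+\sigma g)\cdot(\Gamma+\Gamma')g\big].$$
By Eqs. (A4) and (C2), the expectation is at most $\mathbb E\|(\Gamma+\Gamma')g\|_*\le2\delta\sqrt p$ in absolute value. Equation (C7) now yields
$$|\partial_\sigma u|\le\frac{C\ell^2}{\beta^2\sigma}+2\delta\sqrt p.$$

We have $\log(\sigma_1/\sigma_0)\le3\ell$, $\delta\sigma_1\sqrt p\le\beta^{-2}$, and $|u(y,\sigma_0)-F(y)|\le\beta^{-2}$. Integrating over $\sigma$ gives
$$|u(y,\sigma_1)-F(y)|\le C\ell^3/\beta^2\qquad(|y|\le\sqrt2).\tag{C8}$$

In the same way, Eq. (A4) gives
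$$z_i\cdot\nabla u=\frac{\sqrt p}\sigma f_{b_i}'(0)+\big((\Gamma+\Gamma')z_i\big)\cdot\nabla u.$$
The last term is at most $\|(\Gamma+\Gamma')z_i\|_*\le4\delta$ in absolute value. At $\sigma=\sigma_1$, Eq. (C7) bounds the first term by $6\lambda D\sqrt p/a\le C\ell^3/\beta^2$. Integrating along the segment from $0$ to $z_i$, we obtain
$$|u(z_i,\sigma_1)-u(0,\sigma_1)|\le C\ell^3/\beta^2.\tag{C9}$$

Combine Eq. (C9) with Eq. (C8) at $y=z_i$ and at $y=0$. Since $F(0)=0$, this proves Eq. (C4), and hence Proposition 1. ∎

## Appendix D: Rounding the remainder

We prove Lemma 1 by rounding one binary digit at a time, following Refs. [9,21]. We use Spencer's theorem [22]: any $m$ vectors in $[-1,1]^p$ have a signed sum whose maximum norm is at most $C\sqrt{m\log(2+p/m)}$.

After changing the signs of some $v_j$, we may assume that all $r_j\ge0$. Put $y_j=\sqrt p\,r_j$, so that $\sum_jy_j\le p/\beta$. Keep the integer parts of the $y_j$, and call their fractional parts $\phi_j$. First round each $\phi_j$ down to a multiple of $2^{-k}$, with $k$ so large that the error is negligible.

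Suppose that all $\phi_j$ are multiples of $2^{-k}$, where $k\ge1$. At most $2^kp/\beta$ of them are odd multiples. Change these by $\pm2^{-k}$, using Spencer's signs for the corresponding $v_j$. Reverse all the signs if necessary, so that $\sum_j\phi_j$ does not increase. The new values are multiples of $2^{-(k-1)}$ in $[0,1]$, and zeros remain zero.

Repeating this step produces nonnegative integers $y_j'\le y_j+1$ with $\sum_jy_j'\le p/\beta$. Put $w'=y'/\sqrt p$. Then $\|w'\|_0\le p/\beta$ and $|w'|\le|r|+\beta^{-1/2}\le1$. Finally,
$$\Big\|\sum_j(r_j-w_j')v_j\Big\|_\infty\le\frac C{\sqrt p}\sum_{k\ge1}2^{-k}\sqrt{\frac{2^kp}\beta\log(2+\beta)}\le C\sqrt{\frac{\log\beta}\beta}.\qquad∎$$

## References

[1] K. Mimura, T. Kimoto, and M. Okada, *Synapse efficiency diverges due to synaptic pruning following over-growth*, arXiv:cond-mat/0207545.

[2] P. R. Huttenlocher, Brain Res. **163**, 195 (1979).

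[3] H. Sompolinsky, Phys. Rev. A **34**, 2571 (1986).

[4] G. Chechik, I. Meilijson, and E. Ruppin, Neural Comput. **10**, 1759 (1998).

[5] M. Bouten, A. Engel, A. Komoda, and R. Serneels, J. Phys. A **23**, 4643 (1990).

[6] Y. Xu, M. Ohzeki, and Y. Kabashima, *Storage capacity of perceptron with variable selection*, arXiv:2512.01861.

[7] A. Knoblauch, G. Palm, and F. T. Sommer, Neural Comput. **22**, 289 (2010).

[8] J. Nelson, H. L. Nguyễn, and D. P. Woodruff, *On deterministic sketching and streaming for sparse recovery and norm estimation*, arXiv:1206.5725, Theorem 8.

[9] V. Reis and T. Rothvoss, *Approximate Carathéodory bounds via discrepancy theory*, arXiv:2207.03614.

[10] O. B. Lupanov, Dokl. Akad. Nauk SSSR **111**, 1171 (1956).

[11] R. Mulayoff and T. Michaeli, *On the minimal overcompleteness allowing universal sparse representation*, arXiv:1804.04897.

[12] R. Vershynin, arXiv:2001.06938; S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi, arXiv:2106.07724.

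[13] E. Gardner, J. Phys. A **21**, 257 (1988).

[14] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, Proc. London Math. Soc. **75**, 436 (1997).

[15] B. Gärtner and E. Welzl, Discrete Comput. Geom. **25**, 569 (2001).

[16] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[17] I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[18] F. Barthe, Invent. Math. **134**, 335 (1998); J. Forster, J. Comput. Syst. Sci. **65**, 612 (2002).

[19] A. Zhai, Probab. Theory Relat. Fields **170**, 821 (2018).

[20] R. Venkataramanan, T. Sarkar, and S. Tatikonda, IEEE Trans. Inf. Theory **60**, 3265 (2014).

[21] L. Lovász, J. Spencer, and K. Vesztergombi, Eur. J. Combin. **7**, 151 (1986).

[22] J. Spencer, Trans. Amer. Math. Soc. **289**, 679 (1985).
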